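\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Decoding Accuracy and Its Slope Determine Mutual Information in Gaussian Noise up to a Factor of 2.4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The confusion matrix of a maximum a posteriori (MAP) decoder gives lower and upper bounds on mutual information, but both can be off by an unbounded factor, even in Gaussian noise. We show that in Gaussian noise one further number removes this defect: the slope of the accuracy with respect to the signal amplitude $a$. Take any finite set of distinct signal vectors, any input distribution, and additive Gaussian noise independent of the input. Let $\Psi(a)$ be the input entropy plus the logarithm of the best input-weighted geometric mean of the hit rates. When the MAP hit rates are equal, this mean is the ordinary MAP accuracy. We prove that $\Delta=\Psi-a\Psi'$ and the mutual information $I$ satisfy $I(a/2)\le\Delta(a)\le I(a)\le 2.4\,\Delta(a)$, whatever the dimension and the number of signals. No bounds based only on $\Psi$ and its slope at one amplitude can always be within a factor of $2.13$ of each other. The result gives an alphabet-free Fano inequality with a converse. A variant uses two noise levels in place of a derivative and tolerates approximately optimal decoders.
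\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ecoding} accuracy and mutual information both describe how well a channel output identifies a signal. Accuracy is measured by counting errors, while mutual information is hard to estimate when the output has many dimensions. The known conversions from one to the other leave a gap that grows with the number of signals, see Sec.~\ref{sec_known}.

Here we reduce this gap to a universal constant factor for channels with additive Gaussian noise. Plot the logarithm of the accuracy, relative to chance, against the signal amplitude, and extend the tangent line back to amplitude zero. With the appropriate average over signals, the intercept is a lower bound on the mutual information, and $2.4$ times the intercept is an upper bound. The intercept is also \emph{equal} to the mutual information at a signal-to-noise ratio at most four times smaller. The locations of the signals, their number and the dimension do not enter these constants.

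We state the bounds in Sec.~\ref{sec_statement}. The lower bound on information has a short proof, given in Sec.~\ref{sec_proof}. The upper bounds, and the limits on improving the constants, are proved in Sec.~\ref{sec_reveal}.

\subsection{Known relations between information and accuracy}
\label{sec_known}

Let $X$ be a signal, $Y$ the channel output and $\hat X=g(Y)$ a decode. All logarithms are natural. Fano's inequality \cite{CT} bounds the equivocation $H(X|Y)$ from above in terms of the error probability $\epsilon$ and the alphabet size. For MAP decoding, Kovalevsky \cite{Kov}, Tebbe and Dwyer \cite{TD} and Feder and Merhav \cite{FM} proved that $H(X|Y)\ge\phi^*(\epsilon)$, where $\phi^*$ interpolates $-\ln(1-\epsilon)$ linearly between the points $\epsilon=1-1/n$. Extensions are given in \cite{HV,SV}.

Our starting point is the work of Hled\'ik, Sokolowski and Tka\v{c}ik \cite{HST}, who used the confusion matrix $p(x,\hat x)$. Their upper bound and the data processing inequality give
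\begin{equation}
I(X;\hat X)\le I(X;Y)\le H(X)-\sum_{\hat x}p(\hat x)\phi^*(\epsilon_{\hat x}),
\label{eq_old}
\end{equation}
where $\epsilon_{\hat x}$ is the error probability given the decode $\hat x$. Over general channels, both ends are attained.

More is known in Gaussian noise. Mutual information is an integral of the minimum mean-square error \cite{GSV}, but that error involves the signal locations and the posterior means. For a fixed scalar constellation, equivocation and error probability are proportional as the noise vanishes \cite{ABAK}. In any dimension, the logarithm of the sum of the maximum likelihood hit rates is the minimax regret of universal coding. Mourtada \cite{Mou} characterized this regret, and also the capacity, up to universal constants in terms of the geometry of the signal set. Zadik \cite{Zad} and Pathak and Zhivotovskiy \cite{PZ} expressed the Gaussian width, which governs accuracy at small amplitude, through estimation errors integrated over all noise levels. These results tie accuracy to quantities accumulated over many scales. To our knowledge, no earlier bound recovers the information at one noise level, within a universal factor, from hit rates near that level.

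\subsection{Motivation: the gap between the bounds}

Decoders are a standard tool for estimating information in neural data \cite{BT}, and the purpose of \cite{HST} was to control what such estimates miss. Gaussian noise in many dimensions is a basic model for these data. Yet in this model the left side of \eqref{eq_old} can tend to zero and the right side to infinity while $I(X;Y)$ tends to $1/2$, see Sec.~\ref{sec_example}. We therefore look for a further measurement that is as simple as accuracy. Changing the noise level is a natural candidate, because it can be done after the experiment by combining trials.

\section{Statement of the bounds}
\label{sec_statement}

Let $\cX$ be finite, and let $v_x\in\R^d$, $x\in\cX$, be distinct vectors. The signal $X$ has distribution $\mu$, with all $\mu(x)>0$. At amplitude $a>0$ the output is
\begin{equation}
Y_a=a\,v_X+Z,
\label{eq_channel}
\end{equation}
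where $Z$ is standard Gaussian and independent of $X$. Write $I(a)=I(X;Y_a)$.

A decoder $g:\R^d\to\cX$ has \emph{hit rates} $c_x=\Pr(g(Y_a)=x\,|\,X=x)$. We score it by
\begin{equation}
\psi(g,a)=H(X)+\sum_x\mu(x)\ln c_x .
\end{equation}
The sum is the logarithm of the weighted geometric mean of the hit rates. Define
\begin{equation}
\Psi(a)=\max_g\psi(g,a),\qquad \Delta(a)=\Psi(a)-a\Psi'(a).
\end{equation}
Proposition 1 shows that $\Psi$ is continuously differentiable and that the maximum is attained by a MAP decoder for a suitable prior.

\begin{theorem}
\label{thm_main}
For every channel \eqref{eq_channel}, every $\mu$ and every $a>0$,
\begin{equation}
I(a/2)\;\le\;\Delta(a)\;\le\;I(a)\;\le\;\kappa\,\Delta(a),
\label{eq_main}
\end{equation}
where $\kappa=(e-1)/(e-2)<2.393$.
\end{theorem}

The next theorem computes $\Delta$ from a MAP confusion matrix.

\begin{theorem}
\label{thm_map}
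In the channel \eqref{eq_channel}, let $P(a)$ be the MAP accuracy under a positive prior $\pi$. Fix $a>0$, and let $\mu(x)=p(x,x)/P(a)$ be the normalized diagonal of the confusion matrix. For the input distribution $\mu$, restricted to its support,
\begin{equation}
\Delta(a)=\sum_x\mu(x)\ln\frac{P(a)}{\pi(x)}-\frac{aP'(a)}{P(a)}.
\label{eq_map}
\end{equation}
If the MAP hit rates at $a$ are equal, then $\mu=\pi$ and
\begin{equation}
H(X|Y_a)\le\ln\frac1{P(a)}+\frac{aP'(a)}{P(a)}\le H(X|Y_{a/2}).
\label{eq_fano}
\end{equation}
\end{theorem}

The constants leave little room for improvement.

\begin{theorem}
\label{thm_tight}
Over all channels \eqref{eq_channel} and input distributions:
\begin{enumerate}
\item The bound $\Delta(a)\le I(a)$ cannot be improved to $\Delta(a)\le\lambda I(a)$ or $\Delta(a)\le I(\lambda a)$ with $0<\lambda<1$.
\item The term $I(a/2)$ in \eqref{eq_main} cannot be replaced by $I(\lambda a)$ with $\lambda>e^{-1/2}\approx0.607$.
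\item There are two channels, with input distributions, that share the values $\Psi(1)$ and $\Psi'(1)$ but whose values of $I(1)$ differ by a factor greater than $2.13$.
\end{enumerate}
\end{theorem}

\subsection{Comments on the bounds}

The MAP hit rates are equal at all amplitudes if the prior is uniform and isometries act transitively on the signals \cite{For}. This covers orthogonal signals, phase-shift keying and every binary linear code with antipodal signaling. For these channels $\Psi=\ln(|\cX|P)$. The left inequality in \eqref{eq_fano} is then a Fano inequality in which the slope takes the place of the alphabet size, and the right inequality is its converse.

The slope can be measured without retraining the decoder. If $g$ is optimal at $a$, the curve $\psi(g,\cdot)$ touches $\Psi$ from below at $a$, so the two have the same derivative there. The derivative can also be avoided.

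\begin{corollary}
\label{cor_two}
In the setting of Theorem~\ref{thm_main}, let $0<a<b$ and $S=(b\Psi(a)-a\Psi(b))/(b-a)$. Then
\begin{equation}
I(a/2)\le S\le I(b)\le\frac{\kappa b}{a}\,S .
\label{eq_two}
\end{equation}
Let $\hat S$ be computed in the same way from two decoders whose scores are within $\eta_a$ of $\Psi(a)$ and within $\eta_b$ of $\Psi(b)$. Then
\begin{equation}
\hat S-\frac{a\eta_b}{b-a}\le I(b)\le\frac{\kappa b}{a}\Big(\hat S+\frac{b\eta_a}{b-a}\Big).
\label{eq_robust}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Since $(\Psi(\alpha)/\alpha)'=-\Delta(\alpha)/\alpha^2$,
\begin{equation*}
S=\frac{ab}{b-a}\int_a^b\frac{\Delta(\alpha)}{\alpha^2}\,d\alpha .
\end{equation*}
This is a weighted average of $\Delta$ over $[a,b]$. As $I$ is nondecreasing, \eqref{eq_main} gives $I(a/2)\le S\le I(b)$. The function $I(\alpha)$ is concave in $\alpha^2$ and vanishes at zero \cite{GSV}. Hence $\kappa\Delta(\alpha)/\alpha^2\ge I(b)/b^2$ on $[a,b]$, which completes \eqref{eq_two}. Finally, $-b\eta_a\le(b-a)(\hat S-S)\le a\eta_b$.
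\end{IEEEproof}

For example, averaging four trials doubles the amplitude. For the symmetric channels above, $S=\ln(|\cX|P_1^2/P_4)$, where $P_n$ is the MAP accuracy from $n$ trials. Decoders whose hit rates are at least a fixed fraction of the optimal ones change $S$ by at most an additive constant.

The noise need not be white. Any nonsingular Gaussian noise can be whitened by an invertible linear map, which changes neither $I$ nor $\Psi$. Nor is the covariance needed to vary the noise level. If $Y$ and $Y'$ are independent trials of one signal at amplitude $b$, then $\tau Y+(1-\tau)Y'$ is a rescaled trial at amplitude $b/\sqrt{\tau^2+(1-\tau)^2}$.

\subsection{Example calculation}
\label{sec_example}

Take $k$ equiprobable orthonormal signals, fix $a$, and let $k\to\infty$. Let $\xi_k$ be the maximum of $k$ independent standard normal variables. The number $kP$ is the expected maximum of the $k$ likelihood ratios under pure noise, so
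\begin{equation}
\Psi(a)=\ln\E\,e^{a\xi_k}-a^2/2 .
\label{eq_orth}
\end{equation}
We have $\E\xi_k\sim\sqrt{2\ln k}$, and $\xi_k-\E\xi_k$ tends to zero in probability with uniformly sub-Gaussian tails. The convex functions $\ln\E\,e^{a(\xi_k-\E\xi_k)}$ therefore tend to zero, and so do their derivatives. Thus
\begin{equation}
\Psi(a)=a\,\E\xi_k-\frac{a^2}2+o(1),\qquad\Delta(a)\to\frac{a^2}2 .
\label{eq_orthlim}
\end{equation}
Comparing the output with pure noise gives $I(a)\le a^2/2$. By \eqref{eq_main}, $I(a)\to a^2/2$, so our lower bound is asymptotically exact.

Both bounds in \eqref{eq_old} become uninformative. The lower one is at most $P\ln(kP)=\Psi e^{\Psi}/k$, which tends to zero. The upper one is at least $\Psi-\ln2\sim a\sqrt{2\ln k}$. The large term in $\Psi$ is linear in $a$, which is why the tangent construction removes it.

\section{Proof of the bounds}
\label{sec_proof}

We study the distribution of the channel output \emph{conditioned on correct decoding}. Proposition 1 identifies $\Delta$ with the deficit of this distribution in the Gaussian logarithmic Sobolev inequality. The later propositions compare that deficit with mutual information.

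Let $\gamma$ be the standard Gaussian density. Given a function $F$ such that $e^F\gamma$ is a probability density, let $W$ have this density and be independent of $Z$. Put $V=\nabla F(W)$ and
\begin{align}
\delta&=\tfrac12\E|V|^2-\E F(W),\label{eq_delta}\\
J(t)&=I(V;\sqrt t\,V+Z).
\end{align}
The deficit $\delta$ has been studied by Eldan, Lehec and Shenfeld \cite{ELS}, whose stochastic representation of it we use in Sec.~\ref{sec_reveal}. They bound the deficit of a Gaussian mixture by the entropy of its mixing distribution. Upper bounds through the Gaussian width of the range of $\nabla F$ are due to Eldan \cite{Eld} and Eldan and Ledoux \cite{EL}.

For $\theta\in\R^{\cX}$, let $g_\theta(y)$ maximize $e^{\theta_x}\gamma(y-av_x)$ over $x$. This is the MAP decoder for the prior proportional to $e^\theta$. Define
\begin{align}
L(\theta,a)&=\ln\int\max_x e^{\theta_x}\gamma(y-av_x)\,dy,\\
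F(y)&=\max_x\Big(\theta_x+a\ip{v_x}{y}-\frac{a^2|v_x|^2}2\Big)-L(\theta,a).
\label{eq_F}
\end{align}
Under that prior, $e^F\gamma$ is the density of the output given that $g_\theta$ is correct. We fit $\theta$ by convex minimization, as is done for power diagrams \cite{AHA}.

\subsection*{Proposition 1: the intercept is a logarithmic Sobolev deficit}

For each $\mu$ and $a>0$ there is a $\theta$ such that $g_\theta(W)$ has distribution $\mu$. For any such $\theta$, the decoder $g_\theta$ is optimal and
\begin{equation}
\Psi(a)=L(\theta,a)-\ip\mu\theta .
\label{eq_psi}
\end{equation}
Moreover, $\Psi$ is continuously differentiable, $\Delta(a)=\delta$, and $I(a\sqrt t)=J(t)$.

\begin{IEEEproof}
Since the $v_x$ are distinct, ties in \eqref{eq_F} lie in finitely many hyperplanes, and $V=av_{g_\theta(W)}$ almost surely. By dominated convergence, $L$ is continuously differentiable for $a>0$, with
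\begin{align}
\partial_{\theta_x}L&=\Pr(g_\theta(W)=x)=e^{\theta_x-L}c_x,\label{eq_dtheta}\\
a\,\partial_aL&=\E\ip{V}{W-V}.\label{eq_da}
\end{align}
Here $c_x$ are the hit rates of $g_\theta$.

The hit rates of an arbitrary decoder $g$ satisfy $\sum_xe^{\theta_x}c_x\le e^L$. By Jensen's inequality,
\begin{equation}
\psi(g,a)+\ip\mu\theta=\sum_x\mu(x)\ln\frac{e^{\theta_x}c_x}{\mu(x)}\le L(\theta,a).
\label{eq_jensen}
\end{equation}
By \eqref{eq_dtheta}, equality holds if $g=g_\theta$ and $\nabla_\theta L=\mu$.

The function $L-\ip\mu\theta$ is unchanged when a constant is added to all $\theta_x$, so we normalize $\ip\mu\theta=0$. We have $L(\theta,a)\ge\max_x\theta_x$ and $L(0,a)\le\ln|\cX|$. The minimum over $\theta$ is therefore attained, and all minimizers lie in a compact set independent of $a$. At a minimizer $\nabla_\theta L=\mu$. Together with \eqref{eq_jensen}, this proves existence, optimality and \eqref{eq_psi}.

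Fix an optimal decoder. Every minimizer $\theta$ gives equality in \eqref{eq_jensen}, which forces $e^{\theta_x}c_x/\mu(x)$ to be constant in $x$. So the normalized minimizer $\theta(a)$ is unique, and by compactness it is continuous in $a$. The envelope theorem gives $\Psi'(a)=\partial_aL(\theta(a),a)$, which is continuous.

From \eqref{eq_F},
\begin{equation*}
\E F(W)=\ip\mu\theta-L+\E\ip VW-\tfrac12\E|V|^2 .
\end{equation*}
Substituting in \eqref{eq_delta} and using \eqref{eq_da}, we obtain
\begin{equation}
\delta=L-\ip\mu\theta-a\,\partial_aL=\Delta(a).
\label{eq_ident}
\end{equation}
Finally, $V$ has the distribution of $av_X$, so $J(t)=I(a\sqrt t)$.
\end{IEEEproof}

To obtain \eqref{eq_map}, take $\theta=\ln\pi$. Then $L=\ln P$, and \eqref{eq_dtheta} is the normalized diagonal $\mu$. The first equality in \eqref{eq_ident} does not need $\mu$ to be positive, and it identifies the right side of \eqref{eq_map} with $\delta$. Deleting the signals with $\mu(x)=0$ does not change $F$, so Proposition 1 gives $\delta=\Delta(a)$. If the hit rates are equal, then $\mu=\pi$, and \eqref{eq_fano} restates the first two inequalities of \eqref{eq_main}.

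Theorems~\ref{thm_main} and \ref{thm_map} are thus reduced to
\begin{equation}
J(1/4)\le\delta\le J(1)\le\kappa\,\delta .
\label{eq_goal}
\end{equation}
We may assume that \emph{$F$ is smooth and convex, with bounded derivatives of every positive order}. To see this, write \eqref{eq_F} as $\max_x\ell_x$ and replace it by $F_n=n^{-1}\ln\sum_xe^{n\ell_x}$, plus a normalizing constant. Each $F_n$ has the stated properties. We have $F_n\to F$ uniformly, and $\nabla F_n\to\nabla F$ boundedly and almost everywhere. Hence $\delta$ converges. The densities of $\sqrt t\,V+Z$ converge pointwise and have common Gaussian upper and lower bounds, so $J(t)$ converges as well.

\subsection*{Proposition 2: the deficit is at most the information}

For such a function $F$, $\delta\le J(1)$.

\begin{IEEEproof}
The density of $V+Z$ is $e^G\gamma$, where
\begin{equation*}
G(y)=\ln\E\exp\big(\ip Vy-|V|^2/2\big).
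\end{equation*}
The function $G$ is convex, with bounded first and second derivatives, and
\begin{equation*}
J(1)=\tfrac12\E|V|^2-\E G(V+Z).
\end{equation*}
Relative entropy is nonnegative, so $\E F(W)\ge\E G(W)$. It remains to show that $\E G(W)\ge\E G(V+Z)$.

For $0\le\lambda\le1$ put
\begin{equation*}
T=V+\lambda(W-V)+\sqrt{1-\lambda^2}\,Z .
\end{equation*}
This moves from $V+Z$ at $\lambda=0$ to $W$ at $\lambda=1$. Since $W-V=-\nabla\ln(e^F\gamma)(W)$, integration by parts in $W$ gives
\begin{multline*}
\E\ip{W-V}{\nabla G(T)}=\lambda\,\E\tr\nabla^2G(T)\\
+(1-\lambda)\,\E\tr\big[\nabla^2G(T)\nabla^2F(W)\big].
\end{multline*}
Integration by parts in $Z$ gives
\begin{equation*}
\E\ip Z{\nabla G(T)}=\sqrt{1-\lambda^2}\;\E\tr\nabla^2G(T).
\end{equation*}
Therefore, for $\lambda<1$,
\begin{equation*}
\frac d{d\lambda}\E G(T)=(1-\lambda)\,\E\tr\big[\nabla^2G(T)\nabla^2F(W)\big].
\end{equation*}
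Both Hessians are positive semidefinite, so the derivative is nonnegative.
\end{IEEEproof}

\section{Proof of the upper bounds by gradual observation}
\label{sec_reveal}

We observe $W$ in two ways at once. The first observation is the process $W_s=sW+B_s$, $0\le s\le1$, where $B$ is a standard Brownian bridge independent of $(W,Z)$. This is the F\"ollmer process of $W$. The second is the channel output $U=\sqrt t\,V+Z$, with $0\le t\le1$. Let $\cF_s$ be generated by $(W_r)_{r\le s}$, and let $\cG_s$ be generated by $\cF_s$ and $U$. For a random vector $A$, write $\|A\|^2=\E|A|^2$.

We use F\"ollmer's entropy formula \cite{Fol,Leh}, see also \cite[Sec.~3]{ELS}. Suppose that $W$ has density $e^K\gamma$, where $K$ is smooth with bounded derivatives of every positive order. Let $N_s$ be the Gaussian distribution with mean $W_s$ and variance $1-s$ in every direction. Then, for $s<1$,
\begin{equation}
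\E\,D(P_{W|\cF_s}\,\|\,N_s)=\frac12\int_s^1\big\|\E[\nabla K(W)|\cF_r]\big\|^2dr .
\label{eq_follmer}
\end{equation}
We recall the derivation. Put $K_s(y)=\ln\E\,e^{K(y+\sqrt{1-s}Z)}$. Then $P_{W|\cF_s}$ has density $e^{K-K_s(W_s)}$ relative to $N_s$. The process $W_s$ is a Brownian motion with drift $\nabla K_s(W_s)=\E[\nabla K(W)|\cF_s]$. By It\^o's formula, $K_s(W_s)$ has drift $|\nabla K_s(W_s)|^2/2$, and taking expectations gives \eqref{eq_follmer}.

Define $V^*=V+\sqrt t\,\nabla^2F(W)Z$ and
\begin{equation*}
u_s=\E[V|\cF_s],\quad u^*_s=\E[V^*|\cG_s],\quad m_s=\E[V|\cG_s].
\end{equation*}
The last two depend on $t$. Since $Z$ is independent of $(W,B)$, we have $\E[u_s^*|\cF_s]=u_s$. Set
\begin{align*}
R(s,t)&=2I(W;U|\cF_s),\\
\Omega(s)&=\int_s^1\|V-u_r\|^2dr,\\
\Phi(s,t)&=R(s,t)-\Omega(s).
\end{align*}
Formula \eqref{eq_follmer} with $K=F$ and $s=0$ gives $\Omega(0)=2\delta$, which is \cite[Prop.~10]{ELS}. Consequently
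\begin{equation}
\Phi(0,t)=2J(t)-2\delta,
\label{eq_start}
\end{equation}
and this is the quantity we must bound. On two other sides of the square, $\Phi(1,t)=0$ and $\Phi(s,0)=-\Omega(s)$.

\subsection*{Proposition 3: two formulas for the remaining information}

For $s,t\in[0,1]$,
\begin{equation}
R(s,t)=\int_s^1\|u_r^*-u_r\|^2dr\le t\,\|V-u_s\|^2 .
\label{eq_R}
\end{equation}
The function $\Phi$ is continuously differentiable, with
\begin{equation}
\partial_s\Phi=\|V\|^2-\|u_s^*\|^2,\qquad\partial_t\Phi=\|V-m_s\|^2 .
\label{eq_partials}
\end{equation}

\begin{IEEEproof}
Given $U=z$, the bridge is still independent of $W$, and $W$ has density $e^K\gamma$ with
\begin{equation*}
K=F+\sqrt t\,\ip z{\nabla F}-\tfrac t2|\nabla F|^2+\text{const}.
\end{equation*}
This function satisfies the assumptions of \eqref{eq_follmer}, and $\nabla K(W)=V^*$ at $z=U$. By the chain rule for relative entropy,
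\begin{equation*}
I(W;U|\cF_s)=\E D(P_{W|\cG_s}\|N_s)-\E D(P_{W|\cF_s}\|N_s).
\end{equation*}
Apply \eqref{eq_follmer} conditionally on $U$ to the first term, and with $K=F$ to the second. The result is
\begin{equation*}
R(s,t)=\int_s^1\big(\|u_r^*\|^2-\|u_r\|^2\big)\,dr .
\end{equation*}
Both $u_r^*-u_r$ and $V-u_r$ are orthogonal to $u_r$ in $L^2$. This gives the equality in \eqref{eq_R} and the formula for $\partial_s\Phi$.

Next, $I(W;U|\cF_s)=I(V;U|\cF_s)$. The I-MMSE identity \cite{GSV} states that the $t$-derivative of $2I(V;\sqrt tV+Z)$ is the minimum mean-square error of estimating $V$. Applied to the conditional distribution of $V$ given $\cF_s$, it yields
\begin{equation*}
\partial_tR=\|V-m_s\|^2\le\|V-u_s\|^2 .
\end{equation*}
This gives $\partial_t\Phi$ and, since $R(s,0)=0$, the inequality in \eqref{eq_R}.

For continuity, note that $u_s^*$ and $m_s$ are ratios of Gaussian integrals that depend continuously on $(s,t,W_s,U)$. Both are bounded by a constant times $1+|Z|$. Dominated convergence shows that the expressions in \eqref{eq_partials} are continuous.
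\end{IEEEproof}

\subsection*{Proposition 4: a constant factor at the same amplitude}

We have $J(1)\le\kappa\delta$.

\begin{IEEEproof}
Fix $t=1$. Since $u_s^*$ is a martingale, $\|u_s^*\|^2$ is nondecreasing. By \eqref{eq_partials}, $\Phi(s,1)$ is concave in $s$. It vanishes at $s=1$, so
\begin{equation*}
(1-s)\,\Phi(0,1)\le\Phi(s,1)\le-\Omega'(s)-\Omega(s),
\end{equation*}
where the second inequality is \eqref{eq_R}. Multiply by $e^s$ and integrate over $[0,1]$. The right side becomes $\Omega(0)$, and the left side becomes $(e-2)\Phi(0,1)$. By \eqref{eq_start},
\begin{equation*}
(e-2)\,(J(1)-\delta)\le\delta ,
\end{equation*}
which is the claim.
\end{IEEEproof}

\subsection*{Proposition 5: no loss at half the amplitude}

We have $J(1/4)\le\delta$.

\begin{IEEEproof}
We follow $\Phi$ along the segment from $(0,1/4)$ to $(1/2,0)$, on which the first observation improves while the second fades.

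Fix $t$ and $s\le r$, and put
\begin{equation*}
A=V-u_r,\qquad C=u_r^*-u_r .
\end{equation*}
We first show that $\E\ip AC\ge0$. Since $\E[A|\cG_r]=m_r-u_r$ and $C=\E[V^*-u_r|\cG_r]$,
\begin{align*}
\E\ip AC&=\E\ip{m_r-u_r}{V^*-u_r}\\
&=\|m_r-u_r\|^2+\sqrt t\,\E\ip{m_r-u_r}{\nabla^2F(W)Z}.
\end{align*}
With $(W,B)$ held fixed, $u_r$ does not depend on $Z$. Differentiating Bayes' formula shows that the Jacobian of $m_r$ with respect to $Z$ is $\sqrt t\operatorname{Cov}(V|\cG_r)$. Gaussian integration by parts turns the last term into
\begin{equation*}
t\,\E\tr\big[\nabla^2F(W)\operatorname{Cov}(V|\cG_r)\big],
\end{equation*}
which is nonnegative because $F$ is convex.

Now let $Q=u_r^*-u_s^*$. By orthogonality,
\begin{align*}
\|V\|^2&=\|u_r\|^2+\|A\|^2,\\
\|u_s^*\|^2&=\|u_r\|^2+\|C\|^2-\|Q\|^2 .
\end{align*}
Hence \eqref{eq_partials} gives
\begin{equation}
\partial_s\Phi(s,t)=\|A\|^2-\|C\|^2+\|Q\|^2 .
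\label{eq_ds}
\end{equation}
Also $V=u_r^*+(A-C)$, so
\begin{equation*}
V-m_s=Q+(A-C)-\E[A-C|\cG_s].
\end{equation*}
Subtracting a conditional expectation does not increase the $L^2$ norm. Using $\E\ip AC\ge0$, we get
\begin{align}
\tfrac12\partial_t\Phi(s,t)&\le\|Q\|^2+\|A-C\|^2\nonumber\\
&\le\|Q\|^2+\|A\|^2+\|C\|^2 .
\label{eq_dt}
\end{align}
Subtracting \eqref{eq_dt} from \eqref{eq_ds} shows that, for every $r\ge s$,
\begin{equation}
\big(\partial_s-\tfrac12\partial_t\big)\Phi(s,t)\ge-2\,\|u_r^*-u_r\|^2 .
\label{eq_key}
\end{equation}

Let $s\le1/2$, and average \eqref{eq_key} over $r\in[1/2,1]$ with the probability density $8(r-1/2)$. By Fubini's theorem and \eqref{eq_R},
\begin{equation*}
\int_{1/2}^1(r-\tfrac12)\|u_r^*-u_r\|^2dr=\int_{1/2}^1R(r,t)\,dr\le t\,\Omega(\tfrac12).
\end{equation*}
Thus $(\partial_s-\frac12\partial_t)\Phi(s,t)\ge-16\,t\,\Omega(1/2)$. On the segment $t=1/4-s/2$ we have $\int_0^{1/2}t\,ds=1/16$, and integration gives
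\begin{equation*}
\Phi(\tfrac12,0)-\Phi(0,\tfrac14)\ge-\Omega(\tfrac12).
\end{equation*}
Since $\Phi(1/2,0)=-\Omega(1/2)$, we conclude that $\Phi(0,1/4)\le0$. By \eqref{eq_start}, this is the claim.
\end{IEEEproof}

Propositions 2, 4 and 5 prove \eqref{eq_goal}, and hence Theorems~\ref{thm_main} and \ref{thm_map}.

\subsection*{Limits on the constants}

It remains to prove Theorem~\ref{thm_tight}. Part 1 follows from Sec.~\ref{sec_example}, where $\Delta(a)\to a^2/2$ while $I(\alpha)\le\alpha^2/2$ for every $\alpha$.

For the other parts, take $d=1$, $0<\beta<1$ and $F(y)=\beta y^2/2+\frac12\ln(1-\beta)$. Then $W$ is Gaussian with variance $1/(1-\beta)$, $V=\beta W$, and
\begin{equation}
2\delta=-\beta-\ln(1-\beta),\quad 2J(t)=\ln\Big(1+\frac{t\beta^2}{1-\beta}\Big).
\label{eq_gauss}
\end{equation}
This is a limit of finite signal sets. Replace $\beta y^2/2$ by the maximum of its tangent lines at the points $j/n$, $|j|\le n^2$, and renormalize. The resulting function has the form \eqref{eq_F} with $a=1$ and signals $\beta j/n$. We take the distribution of $g_\theta(W)$ as the input distribution. The maximum of the tangents lies between $0$ and $\beta y^2/2$, and its slope is at most $2\beta|y|$ in absolute value. By Proposition 1 and dominated convergence, $\Delta(1)\to\delta$ and the distribution of the signal vector converges weakly to that of $V$. Lower semicontinuity of mutual information gives $\liminf I(\sqrt t)\ge J(t)$.

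As $\beta\to1$, \eqref{eq_gauss} gives $2J(t)-2\delta\to1+\ln t$. This is positive for $t>1/e$, which proves part 2.

For $\beta=1/3$,
\begin{equation*}
\frac{J(1)}\delta=\frac{\ln(7/6)}{\ln(3/2)-1/3}>2.13 .
\end{equation*}
So there is a finite channel whose values $\Psi_0,\Delta_0,I_0$ at amplitude $1$ satisfy $I_0>2.13\,\Delta_0>0$. Put $\alpha_0=\sqrt{2\Delta_0}$, and choose $0<\eta<\alpha_0$ with $I_0>2.13\,(\alpha_0+\eta)^2/2$.

Write $\Psi_k$ and $\Delta_k$ for the functions of Sec.~\ref{sec_example}. By \eqref{eq_orth}, they extend continuously to amplitude zero, where they vanish. We compare two channels at amplitude $1$. The first has $k$ orthogonal signals of length $\alpha$. The second is the product, with independent inputs, of the finite channel above and $k'$ orthogonal signals of length $\alpha'$. In a product the functions \eqref{eq_F} add, so $\Psi$ and $\Delta$ add by Proposition 1. The two channels have the same $\Psi(1)$ and $\Psi'(1)$ exactly when both
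\begin{align*}
f_1&=\Delta_k(\alpha)-\Delta_0-\Delta_{k'}(\alpha'),\\
f_2&=\Psi_0+\Psi_{k'}(\alpha')-\Psi_k(\alpha)
\end{align*}
vanish. Consider the rectangle $|\alpha-\alpha_0|\le\eta$, $0\le\alpha'\le\eta$. We use \eqref{eq_orthlim}, together with $0\le\Delta_k(\alpha)\le\alpha^2/2$ and $\Psi_k(\alpha)\ge\alpha\,\E\xi_k-\alpha^2/2$.

On the side $\alpha=\alpha_0-\eta$ we have $f_1<0$. For large $k$, uniformly in $k'$, we have $f_1>0$ on the side $\alpha=\alpha_0+\eta$ and $f_2<0$ on the side $\alpha'=0$. Fix such a $k$. For large $k'$, we have $f_2>0$ on the side $\alpha'=\eta$. By the Poincar\'e--Miranda theorem, $f_1$ and $f_2$ have a common zero, necessarily with $\alpha'>0$. There the first channel carries at most $(\alpha_0+\eta)^2/2$ nats and the second at least $I_0$. This proves part 3.

\section{Discussion}

In additive Gaussian noise, the optimal hit rates and their slope determine mutual information within a factor of $2.4$, and also within a factor of two in amplitude. The first statement is useful when the information is small, as in Sec.~\ref{sec_example}. The second has no multiplicative loss in information, so it remains useful for the equivocation when $I(a)$ is close to $H(X)$. The geometry of the signal set enters the proof only through the convexity of \eqref{eq_F}.

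The Gaussian assumption cannot simply be dropped. For two equiprobable signals $0$ and $1$ in noise uniform on $[0,1]$, and $a<1$, one finds $I(a)=a\ln2$ and $\Psi(a)=\ln(1+a)$. Then $\Delta(a)$ is of order $a^2$, and no constant factor suffices. We do not know whether a similar result holds for Poisson noise, which would matter for spike counts and molecule counts. Our bounds also concern exact hit rates. We have not treated their estimation from finite data, and \eqref{eq_robust} requires known bounds on the suboptimality of the decoders.

The best constants remain open. The optimal factor in \eqref{eq_main} lies between $2.13$ and $2.393$, and the optimal amplitude ratio lies between $1/2$ and $e^{-1/2}$.

\end{document}
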